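# Exact Identification of a Quantum Change Point between Unknown Pure States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source emits $n$ particles and switches from one pure state to another at an unspecified position. The task is to name this position without error, inconclusive answers being allowed. The optimal measurement was previously found for known states and equally likely positions. We remove both assumptions. For every $n\ge3$ and every prior on the position we give the exact optimum, both for known states and for unknown states drawn from any unitarily invariant distribution. We then exhibit one measurement that errs for no pair of pure states. For equally likely positions and any fixed overlap $0<c<1$, it succeeds with probability
$$\frac{1-c}{1+c}-\frac{(1-c)^2}{2c(1+c)^2}\,\frac{\ln n}{n}+O\!\left(\frac1n\right).$$
The first term is the optimal limit for known states, and the second cannot be improved uniformly on any interval of overlaps. We also find the optimal limit for a fixed, known number of uniformly placed changes.

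---

When a device fails, we seldom know in advance what it will start to produce. Classical change point analysis therefore devotes much effort to methods that work without a description of the data before and after the change [1]. For a quantum source the issue is acute if the answer has to be certain. Estimating the states first does not help, because a measurement that is error-free for the estimates will in general make errors on the true states.

The change point problem for two known pure states was formulated in Ref. [2] under the minimum-error criterion. Sentís, Calsamiglia and Muñoz-Tapia [3] then solved its unambiguous version for equally likely positions and any length. Their optimal success probability tends to
$$f(c)=\frac{1-c}{1+c},$$
where $c$ is the overlap of the two states. It was later shown that online local measurements attain the optimum in a range of overlaps [4]. Nakahira [5] solved the corresponding problem for two known unitary channels, again with a uniform prior. Several changes between known states have been treated by semidefinite programming [6], and the minimum-error asymptotics of one changed interval were found in Ref. [7].

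For unknown states, two candidate positions lead to programmable discrimination [8–10]. The full problem was studied under the minimum-error criterion by Llorens *et al.* [11]. They reduced it to pure-state problems by Schur–Weyl duality and gave strong numerical evidence that, on average, ignorance of the states costs nothing in the limit. To our knowledge, the unambiguous problem has not been solved for unknown states, or for general priors.

In this Letter we solve it in both cases and determine what ignorance of the states costs. After a change of signs, the inverse Gram matrix of the problem has nonnegative entries. This turns every nonnegative vector into a valid measurement and replaces the analysis of minors in Ref. [3] by a sum of squares. The argument allows overlaps that vary along the sequence, which is exactly what the reduction of Ref. [11] produces. A separate argument, in which the two states drift with the hypothesis, shows that the resulting cost is unavoidable.

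Consider $n\ge3$ particles of dimension $d\ge2$ and the $N=n-1$ hypotheses
$$|\Psi_k\rangle=|\alpha\rangle^{\otimes k}|\beta\rangle^{\otimes(n-k)},\qquad k=1,\dots,N, \tag{1}$$
with prior probabilities $p_k$ and overlap $c=|\langle\alpha|\beta\rangle|$. A measurement with conclusive elements $E_k\ge0$, $\sum_kE_k\le\mathbb 1$, is unambiguous if $E_k|\Psi_l\rangle=0$ for all $l\ne k$. Its efficiencies are $\gamma_k=\langle\Psi_k|E_k|\Psi_k\rangle$, and its success probability is $\sum_kp_k\gamma_k$. Evaluating $\sum_kE_k\le\mathbb 1$ on a superposition gives
$$\sum_k|z_k|^2\gamma_k\le\Big\|\sum_kz_k|\Psi_k\rangle\Big\|^2\qquad\text{for all } z. \tag{2}$$
This holds for any family of states. It says that $\Gamma=\mathrm{diag}(\gamma_k)\le G$, where $G$ is the Gram matrix. Conversely, for linearly independent states every diagonal $0\le\Gamma\le G$ is attained by $E_k=\gamma_k|\tilde\Psi_k\rangle\langle\tilde\Psi_k|$, where the tilde denotes the dual basis [3,12].

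We begin with known states. Call $N$ unit vectors a *chain* with *links* $c_1,\dots,c_{N-1}\in[0,1)$ if
$$G_{kl}=c_kc_{k+1}\cdots c_{l-1}\qquad(k<l). \tag{3}$$
We set $c_0=c_N=0$ and extend Eq. (3) to the indices $0$ and $N+1$. For $c<1$ the states (1) form, up to phases, a chain with all links equal to $c$. If $\alpha$ and $\beta$ vary from particle to particle, one gets a general chain. Let $H_{kl}=(-1)^{k-l}G_{kl}$. Its inverse $K$ is tridiagonal and entrywise nonnegative:
$$K_{kk}=\frac1{1-c_{k-1}^2}+\frac1{1-c_k^2}-1,\qquad K_{k,k+1}=\frac{c_k}{1-c_k^2}. \tag{4}$$
As a consequence, *every* vector $\lambda\ge0$ yields attainable efficiencies
$$\gamma_k=\frac{\lambda_k}{(K\lambda)_k}\qquad(\gamma_k=0\text{ if }\lambda_k=0). \tag{5}$$

The best $\lambda$ vanishes at some positions, which the measurement abandons. Between two consecutive abandoned positions it is explicit. For $0\le i<j\le N+1$, define a symmetric matrix by
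$$C^{ij}_{kl}=(-1)^{l-k}G_{kl}\,\frac{(1-G_{ik}^2)(1-G_{lj}^2)}{1-G_{ij}^2},\qquad i<k\le l<j, \tag{6}$$
and put
$$\lambda^{ij}_k=\sum_{i<l<j}C^{ij}_{kl}\sqrt{p_l},\qquad W_{ij}=\sum_{i<k<j}\sqrt{p_k}\,\lambda_k^{ij}.$$
Call $(i,j)$ *admissible* if $\lambda^{ij}_k>0$ for all $i<k<j$. In particular, $(i,i+1)$ is admissible and has $W_{i,i+1}=0$.

**Result 1.** *For any chain and any weights $p_k\ge0$, the maximum of $\sum_kp_k\gamma_k$ over unambiguous measurements is*
$$V(\mathbf c,\mathbf p)=\max_{0=i_0<i_1<\dots<i_s=N+1}\ \sum_{b=1}^sW_{i_{b-1}i_b}, \tag{7}$$
*where $s$ is arbitrary and all pairs $(i_{b-1},i_b)$ are admissible. For a maximizing sequence, optimal efficiencies are $0$ at the positions $i_b$ and $\lambda_k^{i_{b-1}i_b}/\sqrt{p_k}$ between them.*

Equations (4)–(7) are proved in Appendix A. No search over subsets is needed, since $V=V_{N+1}$ for the recursion $V_0=0$, $V_j=\max_i(V_i+W_{ij})$ over admissible $(i,j)$. The problem of Ref. [3] is the case $c_k=c$, $p_k=1/N$. The two regimes found there are those in which no position, or the positions $2$ and $N-1$, are abandoned.

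The choice $\lambda=(1,\dots,1)$ will be especially useful. It gives
$$\gamma_k=g(c_{k-1},c_k),\qquad g(u,v)=\frac{(1-u)(1-v)}{1-uv}, \tag{8}$$
and we set $g(1,1)=0$ by continuity. Note that $g(0,c)\ge g(c,c)=f(c)$. In the other direction, Eq. (2) with $z_k=(-1)^k$ gives the upper bound of Ref. [3]. The optimum $P^{\rm kn}$ for known states and a uniform prior therefore satisfies
$$f(c)\le P^{\rm kn}(c)\le\frac1N\sum_{k,l}(-c)^{|k-l|}=f(c)+\frac{2c[1-(-c)^N]}{N(1+c)^2}\le f(c)+\frac1N. \tag{9}$$

We now turn to unknown states. Call a measurement *universal* if it is unambiguous for every pair $\alpha,\beta$. Taking $\alpha=\beta$ shows that it also never reports a change when there is none. Let $\Pi_k$ project onto the vectors symmetric both in the first $k$ and in the last $n-k$ particles. The states $\Psi_k$ span the range of $\Pi_k$, so universality means $E_k\Pi_l=0$ for $l\ne k$. Schur–Weyl duality and Pieri's rule give
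$$\Pi_k=\bigoplus_{r=0}^{\min(k,n-k)}\mathbb 1_r\otimes|\Omega^r_k\rangle\langle\Omega^r_k|. \tag{10}$$
Here the sector $r$ belongs to the Young diagram $(n-r,r)$, the identity acts on the corresponding representation of $U(d)$, and $\Omega_k^r$ is a unit vector in that of the symmetric group. For $r=0$ these vectors coincide. For $r\ge1$ the vectors $\Omega^r_r,\dots,\Omega^r_{n-r}$ form a chain with links
$$c_{k,r}=\sqrt{1-\frac{r(n+1-r)}{(k+1)(n-k)}}. \tag{11}$$
This Gram matrix and the tridiagonal form of its inverse are due to Ref. [11]; a short derivation is included in Appendix B. The right side of Eq. (11) vanishes at $k=r-1$ and $k=n-r$, in agreement with our convention at the ends of a chain.

Let $\pi_k(r|c)$ be the probability that $\Psi_k$ is found in sector $r$. Since $\alpha$ and $\beta$ lie in a qubit subspace, it is given by Clebsch–Gordan coefficients. With $\ell=n-k$,
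$$\pi_k(r|c)=\sum_{j=0}^{\ell}\binom \ell jc^{2(\ell-j)}(1-c^2)^j\left|\left\langle\tfrac k2,\tfrac k2;\tfrac \ell2,\tfrac \ell2-j\,\middle|\,\tfrac n2-r,\tfrac n2-j\right\rangle\right|^2 .$$

**Result 2.** *Let the pair $\alpha,\beta$ be drawn, independently of the position, from any distribution invariant under a common unitary. Let $\bar\pi_k(r)$ be the mean of $\pi_k(r|c)$. For any prior $p_k$, the optimal success probability of a universal measurement is*
$$\sum_{r=1}^{\lfloor n/2\rfloor}V\Big((c_{k,r})_{r\le k<n-r},\ \big(p_k\bar\pi_k(r)\big)_{r\le k\le n-r}\Big). \tag{12}$$

Indeed, averaging a measurement over conjugation by $U^{\otimes n}$ preserves universality and the success probability. By Schur's lemma, the averaged measurement acts in sector $r$ as $\mathbb 1_r\otimes E_k^r$. It is universal exactly when $E^r_k\Omega^r_l=0$ for $l\neq k$, and its success probability is $\sum_{r,k}p_k\bar\pi_k(r)\langle\Omega_k^r|E_k^r|\Omega_k^r\rangle$. The sector $r=0$ contributes nothing, and Result 1 optimizes each of the others.

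The optimal measurement in Eq. (12) depends on the distribution of $c$. For long sequences one fixed measurement is almost as good. It first measures $r$, and is inconclusive if $r=0$. Otherwise it applies the efficiencies (8) in the observed sector:
$$E_k=\bigoplus_{r=1}^{\min(k,n-k)}g(c_{k-1,r},c_{k,r})\ \mathbb 1_r\otimes|\tilde\Omega_k^r\rangle\langle\tilde\Omega_k^r|. \tag{13}$$
We call this the *flat measurement*. It is universal by construction.

We also treat the case where $\alpha$ is known and no error is allowed for any $\beta$. There we prepend $n$ copies of $\alpha$ and apply the flat measurement to the $2n$ particles. Let $\nu\in\{1,2\}$ be the number of unknown states, and define
$$\kappa(c)=\frac{(1-c)^2}{4c(1+c)^2},\qquad\epsilon_k=\frac1k+\frac1{n-k}.$$

**Result 3.** *For every pair of pure states and every $k$, the efficiencies of the measurement (13) satisfy*
$$|\gamma_k-f(c)|\le5\sqrt{\epsilon_k}. \tag{14}$$
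*For a uniform prior and $\nu$ unknown states, the flat measurement succeeds with probability*
$$P^{\rm flat}(c)=f(c)-\nu\,\kappa(c)\frac{\ln n}n+O\!\left(\frac1n\right), \tag{15}$$
*uniformly for $c$ in compact subsets of $(0,1)$.*

*Conversely, keep the uniform prior and take any measurement that is unambiguous for all values of the unknown states. Let $\bar P(c)$ be its success probability, averaged uniformly over the unknown states at overlap $c$. If $w$ is a probability density such that $\sqrt w$ is smooth and compactly supported in $(0,1)$, then*
$$\int w(c)\bar P(c)\,dc\le\int w(c)\left[f(c)-\nu\,\kappa(c)\frac{\ln n}n\right]dc+\frac{C_w}n, \tag{16}$$
*where $C_w$ depends only on $w$.*

The proofs are in Appendices B and C. Equation (14) shows that the efficiency $f(c)$ is approached for each pair of states and each position far from the ends, at a rate independent of $d$. Comparison with Eq. (9) shows that each unknown state costs $\kappa(c)\ln n/n$. The logarithm is a harmonic sum: a change at distance $k$ from an end loses about $\kappa(c)/k$ if the state at that end is unknown. By Eq. (16), the flat measurement is optimal up to $O(1/n)$ for all such densities $w$ at once. Since $w$ can be supported in any interval, the coefficient $\nu\kappa(c)$ cannot be lowered uniformly on any interval of overlaps.

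The divergence of $\kappa$ at $c=0$ reflects a real effect. Known orthogonal states allow perfect identification, whereas unknown orthogonal states incur a loss of order $n^{-1/2}$. For a uniform prior and every $n\ge3$, Appendix C gives
$$\frac{0.4}{\sqrt n}\le\inf_{\text{universal}}\ \sup_{\alpha,\beta}\ \big[P^{\rm kn}(c)-P(\alpha,\beta)\big]\le\frac{25}{\sqrt n}, \tag{17}$$
where $P(\alpha,\beta)$ is the success probability on the given pair. The flat measurement satisfies the upper bound.

Local measurements can be optimal for known states [4], but they fail completely when both states are unknown. Suppose that $E_k\neq0$ is a sum of tensor products of positive single-particle operators, as in any local protocol. Then $E_k\ge|v\rangle\langle v|$ for some nonzero product vector $v$. Choose $\alpha$ and $\beta$ orthogonal to none of its factors. The outcome $k$ then has positive probability under every hypothesis, so the measurement is not universal. Universal local protocols therefore have success probability zero.

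Finally, consider several changes, a problem raised in Ref. [3]. The source passes through pure states $\alpha_0,\dots,\alpha_M$, and its $M$ change points form a uniformly random $M$-element subset of $\{1,\dots,N\}$. A conclusive answer must list all of them correctly.

**Result 4.** *Let $M$ be fixed and known, and put $\mathcal F=\prod_{i=1}^Mf(|\langle\alpha_{i-1}|\alpha_i\rangle|)$. There is a measurement, unambiguous for all $\alpha_0,\dots,\alpha_M$, whose success probability $P_M$ satisfies*
$$\mathcal F-O(n^{-1/3})\le P_M\le P_M^{\rm kn}\le\mathcal F+O(n^{-1/2}). \tag{18}$$
*Here $P_M^{\rm kn}$ is the optimum for known states, and the constants depend only on $M$.*

Thus the optimal limit factorizes, whether or not the states are known (Appendix D).

To conclude, unambiguous identification of a change between pure states can be solved exactly for any prior, and it does not require a description of the states. With equally likely positions, one collective measurement reaches the known-state limit for every pair. Its loss has the best possible order in the worst case, and the best possible leading coefficient on every compact interval of overlaps in $(0,1)$. For several changes we have determined only the limit, and we do not claim that the rates in Eq. (18) are sharp.

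## Appendix A: Primal and dual solutions for a chain

Let $\xi_0,\dots,\xi_{N+1}$ be independent standard normal variables. Define $X_0=\xi_0$ and $X_{k+1}=-c_kX_k+\sqrt{1-c_k^2}\,\xi_{k+1}$. The covariance matrix of $X_1,\dots,X_N$ is $H$. Hence $H$ is positive definite and the vectors of a chain are linearly independent. Reading off the joint density,
$$x^TKx=x_1^2+\sum_{k=1}^{N-1}\frac{(x_{k+1}+c_kx_k)^2}{1-c_k^2},$$
which is Eq. (4).

The inverse of the principal block of $K$ on $\{i+1,\dots,j-1\}$ is the covariance of these variables conditioned on all the others. By the Markov property it suffices to condition on $X_i$ and $X_j$. Take $i<k\le l<j$ and omit the sign $(-1)^{l-k}$. Conditioning on $X_i$ gives the covariance $G_{kl}(1-G_{ik}^2)$. Conditioning also on $X_j$ multiplies it by
$$1-\frac{G_{lj}^2(1-G_{il}^2)}{1-G_{ij}^2}=\frac{1-G_{lj}^2}{1-G_{ij}^2}.$$
So $C^{ij}$ is the inverse of that block.

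Next we show that the efficiencies (5) are attainable. The argument is the classical Schur test of Perron–Frobenius theory. Let $S$ be the support of $\lambda\ge0$. For real $x$ supported on $S$,
$$\sum_{k\in S}\frac{x_k^2}{\gamma_k}-x^TKx=\sum_{\substack{k<l\\k,l\in S}}K_{kl}\lambda_k\lambda_l\Big(\frac{x_k}{\lambda_k}-\frac{x_l}{\lambda_l}\Big)^2\ge0 .$$
Therefore $\Gamma^{1/2}K\Gamma^{1/2}\le\mathbb 1$. This is equivalent to $\Gamma\le H$, and hence to $\Gamma\le G$.

Now put $a_k=\sqrt{p_k}$, and let $\lambda^*$ be the unique maximizer over $\lambda\ge0$ of the strictly concave function
$$Q(\lambda)=2a^T\lambda-\lambda^TK\lambda .$$
Set $u=K\lambda^*$. The first-order conditions say that $u_k\ge a_k$ for all $k$, with equality wherever $\lambda^*_k>0$. For any attainable efficiencies,
$$\sum_kp_k\gamma_k\le u^T\Gamma u\le u^THu=u^T\lambda^*=a^T\lambda^*=Q(\lambda^*).$$
On the support of $\lambda^*$ we have $a_k=u_k>0$, and Eq. (5) gives $\gamma_k=\lambda^*_k/a_k$. These efficiencies attain $a^T\lambda^*$. The optimum is therefore $Q(\lambda^*)$.

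It remains to identify $Q(\lambda^*)$ with Eq. (7). An admissible sequence defines a vector $\lambda\ge0$ that is zero at the $i_b$ and equals $\lambda^{i_{b-1}i_b}$ between them. Since $K$ is tridiagonal, the blocks decouple and $Q(\lambda)=\sum_bW_{i_{b-1}i_b}$. Conversely, take the zeros of $\lambda^*$, together with $0$ and $N+1$, as the sequence. On each block the equations $(K\lambda^*)_k=a_k$ give $\lambda^*=\lambda^{i_{b-1}i_b}$, so this sequence is admissible and produces $\lambda^*$. By uniqueness, every maximizing sequence produces $\lambda^*$. This proves Result 1.

## Appendix B: The flat measurement

We first derive Eq. (11). Let $S_I$ be the symmetrizer of the particles in $I$, so that $\Pi_l=S_{[l+1,n]}S_{[1,l]}$. For $k<l<j$ the first factor is absorbed by $\Pi_k$ and the second by $\Pi_j$. Hence $\Pi_k\Pi_l\Pi_j=\Pi_k\Pi_j$. This gives Eq. (3) in each sector, once phases are chosen to make consecutive overlaps nonnegative.

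Fix $k$, write $\ell=n-k$, and consider the average of the transpositions across the change,
$$T=\frac1{k\ell}\sum_{i\le k<j}(i\,j).$$
In sector $r$, the sum of all transpositions acts as the sum of the contents of the Young diagram, which is $\binom n2-r(n+1-r)$. On the range of $\Pi_k$ it also equals $\binom k2+\binom\ell2+k\ell\,T$. On the part of that range lying in sector $r$, the operator $T$ is thus the scalar
$$x=1-\frac{r(n+1-r)}{k\ell}.$$
We have $S_{[1,k+1]}=\frac1{k+1}\big[\mathbb 1+\sum_{i\le k}(i\ \,k{+}1)\big]S_{[1,k]}$, and $\Pi_k(i\,j)\Pi_k=T\Pi_k$ for all $i\le k<j$. It follows that $\Pi_k\Pi_{k+1}\Pi_k=(\mathbb 1+kT)\Pi_k/(k+1)$, which is Eq. (11). In terms of $x$, the two links adjacent to $k$ satisfy
$$Y_+:=c_{k,r}^2=x+\frac{1-x}{k+1},\qquad Y_-:=c_{k-1,r}^2=x+\frac{1-x}{\ell+1}. \tag{B1}$$

Let $\mathbb E$ denote the mean over $r$ with distribution $\pi_k(r|c)$. The efficiency of the flat measurement is
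$$\gamma_k=\mathbb E\,g\big(\sqrt{Y_-},\sqrt{Y_+}\big).$$
This includes $r=0$, where $Y_\pm=1$.

The moments of $x$ are those of $T$ in the state $\Psi_k$. They follow from the usual counting for U-statistics, which was applied to such swap averages in Ref. [13]. One transposition has expectation $c^2$. A product of two has expectation $c^4$, $c^2$ or $1$ when they share zero, one or two particles, respectively. A given transposition shares exactly one particle with $n-2$ others. Writing $\epsilon=\epsilon_k$, we obtain
$$\mathbb Ex=c^2,\qquad\mathbb E(x-c^2)^2=c^2(1-c^2)\epsilon+\frac{(1-c^2)^2}{k\ell}, \tag{B2}$$
where $1/(k\ell)\le\epsilon^2/4$.

The fourth central moment is an average of expectations of products of four operators $(i\,j)-c^2$, chosen independently and each of norm at most $2$. A term vanishes if one transposition is disjoint from the other three. Otherwise at least two of the six pairs of transpositions intersect. Two specified pairs both intersect with probability at most $\epsilon^2$. Therefore
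$$\mathbb E(x-c^2)^4\le16\tbinom62\epsilon^2. \tag{B3}$$

To prove Eq. (14), note that $|\partial_ug|=(1-v)^2/(1-uv)^2\le1$, and likewise for $\partial_vg$. Hence
$$|\gamma_k-f(c)|\le\sum_\pm\mathbb E\big|\sqrt{Y_\pm}-c\big|.$$
Equations (B1) and (B2) give $\mathbb E|Y_\pm-c^2|\le c\sqrt\epsilon+\frac32\epsilon$. If $c\ge\sqrt\epsilon$, use $|\sqrt Y-c|\le|Y-c^2|/c$. If $c<\sqrt\epsilon$, use $|\sqrt Y-c|\le|Y-c^2|^{1/2}$ and Jensen's inequality. In both cases each of the two terms is at most $\frac52\sqrt\epsilon$, as required.

To prove Eq. (15), put $\delta_\pm=Y_\pm-c^2$. Equations (B1)–(B3) give
$$\mathbb E(\delta_++\delta_-)=(1-c^2)\epsilon+O(\epsilon^2),\qquad\mathbb E|\delta_\pm|^3=O(\epsilon^{3/2}).$$
They also show that each of $\mathbb E\delta_+^2$, $\mathbb E\delta_-^2$ and $\mathbb E\delta_+\delta_-$ equals $c^2(1-c^2)\epsilon+O(\epsilon^{3/2})$.

The function $g(\sqrt y,\sqrt{y'})$ is symmetric, bounded on $[0,1]^2$ and smooth in the interior. Its second-order Taylor expansion at $(c^2,c^2)$ therefore has remainder $O(|\delta_+|^3+|\delta_-|^3)$ on the whole square, uniformly for $c$ in compact subsets of $(0,1)$. Its restriction to the diagonal is $F(y)=f(\sqrt y)$. Each first derivative at $(c^2,c^2)$ thus equals $F'/2$, and the entries of the Hessian sum to $F''$. Consequently
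$$\gamma_k=f(c)+\tfrac12(1-c^2)\,\epsilon\,\big[F'(c^2)+c^2F''(c^2)\big]+O(\epsilon^{3/2}).$$
Since $yF'(y)=-\sqrt y/(1+\sqrt y)^2$, the bracket equals $-(1-c)/[2c(1+c)^3]$. Hence
$$\gamma_k=f(c)-\kappa(c)\,\epsilon_k+O(\epsilon_k^{3/2}).$$
We have $\sum_k\epsilon_k=2\ln n+O(1)$ and $\sum_k\epsilon_k^{3/2}=O(1)$, which proves Eq. (15) for $\nu=2$. For $\nu=1$, the prepended copies replace $\epsilon_k$ by $1/(n+k)+1/(n-k)$, whose sum is $\ln n+O(1)$.

## Appendix C: Proofs of optimality

We first prove Eq. (16). A measurement that never errs must also discriminate hypotheses in which *each position comes with its own pair of states*. We apply Eq. (2) to such families and average with a smooth weight, in the spirit of the van Trees inequality [14]. All constants in this proof depend only on $w$.

*The drifting family.* Average the measurement over $U^{\otimes n}$, with $U$ ranging over all unitaries if $\nu=2$ and over those fixing $\alpha$ if $\nu=1$. This preserves unambiguity and $\bar P$. The efficiencies become functions $\gamma_k(s)$ of $s=1-c^2$ alone. Write $w(c)|dc|=\chi(s)^2|ds|$, where $\chi\ge0$ is smooth and compactly supported in $(0,1)$. Fix a compact interval $I\subset(0,1)$ whose interior contains the support of $\chi$. Put $\theta_0=\arcsin\sqrt{\min I}$ and $\rho=\cos(\theta_0/2)<1$.

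Let $\mu=\nu-1\in\{0,1\}$. For real $t\in(0,n)$ define
$$D(t)=t^\mu(n-t),\qquad\eta(t)=\frac\mu t+\frac1{n-t}.$$
For $q>0$, the set where $D(t)>q$ is an interval, possibly empty. On it, define angles $\theta\in(0,\pi/2)$, $A$ and $B$ by
$$\sin^2\theta(t)=\frac q{D(t)},\qquad A'(t)=\frac{\mu\tan\theta(t)}{2t},\qquad B=A+\theta .$$
We take $A\equiv0$ if $\mu=0$, and $A(n/2)=0$ if $\mu=1$. Differentiation gives
$$\theta'=\frac{\tan\theta}2\Big(\frac1{n-t}-\frac\mu t\Big),\qquad B'=\frac{\tan\theta}{2(n-t)}.$$
Let $|e(y)\rangle=\cos y\,|0\rangle+\sin y\,|1\rangle$, with $|0\rangle=|\alpha\rangle$ if $\alpha$ is known. For integers $k$ with $D(k)>q$, set
$$|\Psi^q_k\rangle=|e(A(k))\rangle^{\otimes k}\,|e(B(k))\rangle^{\otimes(n-k)}.$$
The measurement is unambiguous on this family, with efficiencies $\gamma_k(q/D(k))$. For $k\le l$ and $m=l-k$, the overlaps are
$$O_{kl}=\cos^k[A(l)-A(k)]\ \cos^m[B(k)-A(l)]\ \cos^{n-l}[B(l)-B(k)]. \tag{C1}$$

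Let $b_k(q)=\chi(q/D(k))/\sqrt{D(k)}$, which vanishes unless $D(k)>q$. Apply Eq. (2) with $z_k=(-1)^kb_k$ and integrate over $q$. This yields
$$N\int w\bar P\,dc=\sum_k\int\chi^2\gamma_k\,ds\le\sum_{k,l}(-1)^{k-l}J_{kl},\qquad J_{kl}=\int b_kb_lO_{kl}\,dq. \tag{C2}$$
Write $t=(k+l)/2$ and $\tau=\min(t,n-t)$. We claim that
$$\sum_{k\le l}|J_{kl}-\hat J_{kl}|=O(1),\qquad\hat J_{kl}=\int w(c)\,c^m\Big[1+\frac{1-c^2}{8c^2}\,m^2\eta(t)\Big]dc. \tag{C3}$$
Call a pair *near* if $\tau\ge\max(\tau_0,m^3)$, where $\tau_0$ is a large constant, and *far* otherwise.

*Far pairs.* If $b_kb_l\ne0$, then $\theta(k)$ and $\theta(l)$ lie in $[\theta_0,\pi/2)$. Moreover,
$$\theta(k)=[B(k)-A(l)]+[A(l)-A(k)],\qquad\theta(l)=[B(k)-A(l)]+[B(l)-B(k)].$$
So either $B(k)-A(l)$ is at distance at least $\theta_0/2$ from $\pi\mathbb Z$, or both of the other angles in Eq. (C1) are. Thus $|O_{kl}|\le\rho^m+\rho^{n-m}$. The same bound holds for $|J_{kl}|$, because $\int b_kb_l\,dq\le1$ by the Cauchy–Schwarz inequality. Also $\hat J_{kl}=O((1+m^2)\rho^m)$.

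For each $m$ there are $O(1+m^3)$ far pairs, so the terms containing $\rho^m$ have a bounded sum. For each $m$ there are $n-1-m$ pairs in all, so the terms $\rho^{n-m}$ also have a bounded sum. Far pairs therefore contribute $O(1)$ to Eq. (C3).

*Near pairs.* Substitute $q=sD(t)$, so that $c=\sqrt{1-s}=\cos\theta(t)$. Put $R(h)=D(t)/D(t+h)$ and $\psi(h)=\chi(sR(h))\sqrt{R(h)}$. Then
$$b_kb_l\,dq=\psi(-m/2)\,\psi(m/2)\,ds.$$
For $|h|\le m/2$ we have $R=1+O(m/\tau)$, $R'=O(\tau^{-1})$ and $R''=O(\tau^{-2})$. If $\tau_0$ is large, every $s$ contributing to $J_{kl}$ or $\hat J_{kl}$ therefore has $sR(h)\in I$ for all these $h$. The function $\psi(h)\psi(-h)$ is even and has second derivative $O(\tau^{-2})$, so
$$\psi(-m/2)\psi(m/2)=\chi(s)^2+O(m^2/\tau^2). \tag{C4}$$

On $[k,l]$ we have $\sin^2\theta\in I$. Hence $A'=O(1/t)$ and $A''=O(1/(t\tau))$ there, and the same bounds hold for $B$ with $n-t$ in place of $t$. With $\theta$, $A'$ and $B'$ evaluated at $t$, it follows that
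$$A(l)-A(k)=mA'+O\Big(\frac{m^2}{t\tau}\Big),\qquad B(l)-B(k)=mB'+O\Big(\frac{m^2}{(n-t)\tau}\Big),$$
$$B(k)-A(l)=\theta-\frac m2(A'+B')+O\Big(\frac{m^2}{\tau^2}\Big).$$
Insert these in Eq. (C1), and use $k=t-m/2$ and $n-l=n-t-m/2$:
$$\begin{aligned}\ln O_{kl}&=m\ln c+\frac{m^2}2\Big[(A'+B')\tan\theta-tA'^2-(n-t)B'^2\Big]+O\Big(\frac{m^4}{\tau^2}\Big)\\&=m\ln c+\frac{m^2}8\,\eta(t)\tan^2\theta+O\Big(\frac{m^4}{\tau^2}\Big).\end{aligned}$$
Since $m^2/\tau\le1$, we may exponentiate and expand. Together with Eq. (C4) and $c\le\rho$, this gives $J_{kl}-\hat J_{kl}=O(m^4\rho^m/\tau^2)$. The sum of these errors over $m$ and $t$ is bounded, and Eq. (C3) follows.

*Summation.* For a given $m$ there are $N-m$ pairs $k\le l$, and the sum of $\eta(t)$ over them is $\nu\ln n+O(1+m)$. We also have
$$\sum_{m\in\mathbb Z}(-c)^{|m|}=f(c),\qquad\frac{1-c^2}{8c^2}\sum_{m\in\mathbb Z}m^2(-c)^{|m|}=-\frac{1-c^2}{8c^2}\,\frac{2c(1-c)}{(1+c)^3}=-\kappa(c).$$
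The tails of both series are exponentially small on the support of $w$. Therefore
$$\sum_{k,l}(-1)^{k-l}\hat J_{kl}=\int w(c)\,[Nf(c)-\nu\kappa(c)\ln n]\,dc+O(1).$$
With Eqs. (C2) and (C3), this proves Eq. (16) and completes the proof of Result 3.

*The worst case.* We finish with Eq. (17). By convexity, $\sum_k[k(n-k)]^{-1/2}\le\int_0^n[t(n-t)]^{-1/2}dt=\pi$. Equations (9) and (14) then bound the loss of the flat measurement by $(1+5\pi\sqrt n)/N\le25/\sqrt n$.

For the lower bound, average a universal measurement over $U^{\otimes n}$, and let $\gamma_k$ be its efficiencies on orthogonal pairs. Use the pair $e(0),e(\pi/2)$ at position $k$ and the pair $e(\delta),e(\pi/2+\delta)$ at position $k+1$, with $\sin\delta=1/\sqrt n$. The two sequences have overlap
$$\sin\delta\,\cos^{n-1}\delta\ge\frac1{\sqrt{\mathrm e\,n}}.$$
Equation (2) gives $\gamma_k+\gamma_{k+1}\le2-2/\sqrt{\mathrm e\,n}$. Disjoint consecutive pairs cover at least two thirds of the positions. The mean success probability on orthogonal pairs is thus at most $1-2/(3\sqrt{\mathrm e\,n})\le1-0.4/\sqrt n$, whereas $P^{\rm kn}(0)=1$.

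## Appendix D: Several change points

Divide the sequence into consecutive blocks of $L\ge3$ particles, leaving fewer than $L$ particles over. Call a configuration *separated* if its $M$ changes lie strictly inside $M$ different blocks. At most $n/L+L$ positions are not inside a block, and at most $nL$ pairs of positions share a block. A configuration is therefore separated with probability $1-O(1/L+L/n)$. Given that it is separated, and given the $M$ blocks, the positions within them are independent and uniform on $\{1,\dots,L-1\}$.

For the lower bound, apply the flat measurement to each block. Give an answer only if exactly $M$ blocks are conclusive, and then report their outcomes. A block with no change inside is in a symmetric state and is never conclusive. If $M$ blocks are conclusive, each of them contains at least one change, and hence exactly one. Every reported position is then correct, whatever the states.

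The state is a product over blocks. By Eq. (14), applied with length $L$ and averaged over positions, the success probability conditioned on separation is $\mathcal F+O(L^{-1/2})$. Taking $L=\lceil n^{2/3}\rceil$ gives the first inequality in Eq. (18). The second holds by the definition of $P_M^{\rm kn}$.

For the last inequality, consider any unambiguous measurement for known states, and fix $M$ blocks. Up to phases, the separated hypotheses with changes in these blocks have the Gram matrix
$$\bigotimes_{i=1}^M\Big(|\langle\alpha_{i-1}|\alpha_i\rangle|^{|k-l|}\Big)_{k,l=1}^{L-1}.$$
Apply Eq. (2) with a tensor product of alternating vectors. By the sum evaluated in Eq. (9), the mean efficiency on these hypotheses is at most
$$\prod_{i=1}^M\Big[f(|\langle\alpha_{i-1}|\alpha_i\rangle|)+\frac1{L-1}\Big]=\mathcal F+O(1/L).$$
Hence $P_M^{\rm kn}\le\mathcal F+O(1/L+L/n)$. Taking $L$ of order $\sqrt n$ completes the proof of Result 4.
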